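# Optimal Regret–Violation Trade-off for Online Games with Time-Varying Coupled Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed learning of generalized Nash equilibria in strongly monotone online games. Costs and coupled constraints may change arbitrarily, and each player observes only their values at the action played. Let $T$ be the horizon and $\Phi_T$ the path variation of the equilibria. For every $\beta\in[0,3/2]$, we give an algorithm that knows neither $T$ nor $\Phi_T$ and has expected dynamic regrets $\mathcal O(T\epsilon_T)$ and expected constraint violation $\mathcal O(T\epsilon_T^{1+\beta})$, where
$$\epsilon_T=T^{-1/(4+\beta)}+(\Phi_T/T)^{1/(5+\beta)}.$$
Both quantities are measured without cancellation between rounds. For $\beta=0$ both bounds are $\mathcal O(T^{3/4}+T^{4/5}\Phi_T^{1/5})$, which improves the bounds $\mathcal O(T^{13/14}(1+\sqrt{\Phi_T}))$ of Meng, Li and Chen. Lower bounds show that this regret is minimax optimal and that every pair in the family is optimal up to constants. The algorithm also tolerates bounded feedback delays that differ between players and rounds.

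## I. Introduction

Firms that share a market and users that share a network pursue their own costs under common capacity limits. The standard solution concept for such games is the generalized Nash equilibrium (GNE) [2]. When costs and capacities change over time, the players must follow a moving GNE using local observations and messages from their neighbors.

Distributed algorithms for such online games were developed with gradient feedback in [3], and with delayed feedback in [5]. Static regret under time-varying constraints was studied in [4].

Often only function values are observed, which is called bandit feedback. For a fixed strongly monotone game without coupled constraints, convergence was proved in [6], and the mean-square rate was improved to order $t^{-1/2}$ in [7], [8]. Moving equilibria without coupled constraints were treated in [9], [10]. For a fixed game with linear coupled constraints, a rate arbitrarily close to $t^{-1/4}$ was obtained in [11].

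The closest work is that of Meng, Li and Chen [1], who combine one-point bandit feedback with time-varying costs and coupled constraints. Their Theorem 1 gives regrets and violation $\mathcal O(T^{13/14}(1+\sqrt{\Phi_T}))$, or at best $\mathcal O(T^{13/14}(1+\Phi_T)^{1/14})$ if it is tuned with knowledge of $\Phi_T$. We know of no better bounds for this model. Its main difficulty is that slowly moving equilibria do not make the feasible sets or the multipliers move slowly.

The contributions of this paper are as follows.

1. A family of multiplier-free algorithms is designed for the model of [1]. Without knowing $T$ or $\Phi_T$, it attains the following bounds (Theorem 1).

| $\beta$ | Regret | Violation |
|---|---|---|
| $0$ | $T^{3/4}+T^{4/5}\Phi_T^{1/5}$ | $T^{3/4}+T^{4/5}\Phi_T^{1/5}$ |
| $1$ | $T^{4/5}+T^{5/6}\Phi_T^{1/6}$ | $T^{3/5}+T^{2/3}\Phi_T^{1/3}$ |
| $3/2$ | $T^{9/11}+T^{11/13}\Phi_T^{2/13}$ | $T^{6/11}+T^{8/13}\Phi_T^{5/13}$ |

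2. The algorithms need one exchange between neighbors per round. They allow different delays for different players, a case left open in [1] (Theorem 2).
3. The trade-off is unavoidable. Without cancellation, regret $\epsilon T$ forces violation $\Omega(\epsilon^{-3}+\Phi_T\epsilon^{-4})$, which matches the whole family (Theorem 3). Even for the weaker signed metrics of [1], the common rate at $\beta=0$ is optimal up to a factor $\log T$ (Theorem 4).

Several tools are borrowed. Exact penalties are classical [12], and a smooth penalty was recently used for offline GNE seeking in [13]. One-point gradient estimates and their feasibility adjustment come from [14], [6]. Detecting change by randomly scheduled runs at several scales is due to [15], [16], and interleaving copies to absorb delay is due to [17]. The lower bounds use the van Trees argument [18] and priors with matching moments [19].

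Section II states the problem. Sections III and IV treat bandit feedback without and with delays. Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

*Notations.* $[N]=\{1,\dots,N\}$. Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $[\cdot]_+$ is the componentwise positive part. For a random vector, $\|\xi\|_{L^2}=(\mathbf E\|\xi\|^2)^{1/2}$. Constants in $\mathcal O(\cdot)$ depend only on $N$, the dimension $n$ and the constants in Assumptions 1–3.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

In round $t$, player $i\in[N]$ chooses $x_{i,t}\in X_i\subset\mathbb R^{n_i}$. Let $X=\prod_iX_i$ and $n=\sum_in_i$. The player then observes the values $f_{i,t}(x_t)\in\mathbb R$ and $g_{i,t}(x_{i,t})\in\mathbb R^m$ of its cost and local constraint functions. The coupled constraint is
$$g_t(x):=\sum_ig_{i,t}(x_i)\le0.$$
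The sequence of functions is fixed before play and is unknown. The players communicate over a connected undirected graph.

**Assumption 1.** Each $X_i$ is compact and convex and contains $[-r,r]^{n_i}$, and $X$ has diameter at most $D$. Each $f_{i,t}$ is convex and differentiable in $x_i$, with $|f_{i,t}|\le B_f$ and $\|\nabla_if_{i,t}\|\le L_f$ on $X$. The map $g_t$ has convex components and is $L_g$-Lipschitz on $X$. The feasible set $\{x\in X:g_t(x)\le0\}$ is nonempty.

**Assumption 2.** On $X$, each $\nabla_if_{i,t}$ is $L$-Lipschitz, and $F_t:=(\nabla_if_{i,t})_{i\in[N]}$ is $\mu$-strongly monotone.

The variational GNE $x_t^*$ is the unique feasible point with $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all feasible $x$.

**Assumption 3.** There are multipliers $\lambda_t^*\ge0$ with $\|\lambda_t^*\|\le\Lambda$ and
$$\langle F_t(x_t^*),x-x_t^*\rangle+\langle\lambda_t^*,g_t(x)\rangle\ge0\qquad\text{for all }x\in X.$$

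This inequality follows from the KKT conditions and convexity, and the uniform bound $\Lambda$ is Eq. (28) of [1]. Thus, up to the values of the constants, all three assumptions are made in [1]. All constants are taken to be positive.

The path variation is $\Phi_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. The metrics of [1] are
$$Reg_i(T)=\sum_{t=1}^T\big(f_{i,t}(x_{i,t},x_{-i,t}^*)-f_{i,t}(x_t^*)\big),\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$
Both allow cancellation between rounds. We bound the larger quantities
$$\overline{Reg}_i(T)=\sum_{t=1}^T\big|f_{i,t}(x_{i,t},x_{-i,t}^*)-f_{i,t}(x_t^*)\big|,\qquad \overline R_g(T)=\sum_{t=1}^Tv_t(x_t),$$
where $v_t(x):=\|[g_t(x)]_+\|$. With the tracking error $Err(T):=\sum_{t\le T}\|x_t-x_t^*\|$, one has
$$Reg_i(T)\le\overline{Reg}_i(T)\le L_f\,Err(T),\qquad R_g(T)\le\overline R_g(T).\tag{1}$$

### B. Exact Penalty

**Lemma 1.** The function $v_t$ is convex and $L_g$-Lipschitz on $X$, and $v_t(x_t^*)=0$. For all $x\in X$,
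$$\langle F_t(x),x-x_t^*\rangle\ge\mu\|x-x_t^*\|^2-\Lambda v_t(x).$$

*Proof:* The map $y\mapsto\|[y]_+\|$ is convex, nondecreasing in each coordinate and $1$-Lipschitz. The inequality follows from strong monotonicity, Assumption 3 and $\langle\lambda_t^*,g_t(x)\rangle\le\Lambda v_t(x)$. ∎

### C. Gradient Approximation

Let $\psi$ be the probability density equal to $\cos^2(\pi s/2)$ on $[-1,1]$ and zero elsewhere. Put $\omega(s)=-\psi'(s)/\psi(s)=\pi\tan(\pi s/2)$, applied to vectors coordinatewise.

**Lemma 2.** Let $u\in\mathbb R^d$ have independent coordinates with density $\psi$. Then $\mathbf E\|\omega(u)\|^2=\pi^2d$, and $\mathbf E[\phi(u)\omega(u)]=\mathbf E\nabla\phi(u)$ for every Lipschitz function $\phi$ on $[-1,1]^d$.

*Proof:* One has $\int\omega^2\psi=\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2$. For the second claim, integrate by parts in each coordinate and use $\psi(\pm1)=0$. ∎

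## III. Distributed Bandit Feedback

In this section the players share the coins of a random schedule, and they obtain a few network-wide sums before the next round. Section IV implements both with one exchange between neighbors per round, at the cost of a constant factor.

Fix $\beta\in[0,3/2]$ and define
$$W=\frac{\pi^2n}{r^2},\quad \eta_g=\frac1{4L_gDW},\quad \eta_f=\min\Big\{\frac1\mu,\frac{\eta_g}{8\Lambda}\Big\},\quad a=\mu\eta_f,$$
$$\kappa^2=D^2+\frac1a\Big(\frac{\eta_fNL^2D^2}{\mu}+5\eta_gL_gD+2NB_f^2W\eta_f^2\Big),$$
$$M=4\lceil16/a\rceil,\quad K=1000\kappa,\quad A=M\Big(\frac8{\eta_g}+\frac{2L_g}D\Big),\quad q=\frac1{100}.$$
For each *level* $j\ge0$, let
$$\varepsilon_j=2^{-j},\qquad p_j=2^{-\lfloor\beta j\rfloor},\qquad \delta_j=p_j^{1/3}\varepsilon_j^2,\qquad \ell_j=M16^j/p_j .$$
Note that $\ell_{j+1}/\ell_j\in\{16,32,64\}$.

> **Algorithm 1: One step of level $j$ from $z\in X$ in round $t$**
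>
> Each player $i$ does the following, with fresh private randomness.
>
> 1. Draw $u_i\in\mathbb R^{n_i}$ as in Lemma 2, and an independent bit $b_i$ with $\mathbf P(b_i=1)=p_j/(2N)$.
> 2. Set $s_i=\varepsilon_j$ if $b_i=1$, and $s_i=\delta_j$ otherwise. Play $x_{i,t}=(1-s_i)z_i+s_iru_i\in X_i$.
> 3. With $b=\sum_lb_l$, set $z_i^+=\Pi_{X_i}(z_i-\Delta_i)$, where
> $$\Delta_i=\Big(2N\eta_f\varepsilon_j^3\,b_if_{i,t}(x_t)+\eta_g\delta_j\mathbf 1_{\{b=0\}}v_t(x_t)\Big)\frac{\omega(u_i)}r .$$

The two radii serve different purposes. The cost is sampled at the wide radius $\varepsilon_j$, and $p_j$ limits how often this causes violation. The penalty is nonsmooth and needs the narrow radius $\delta_j$. A narrow radius normally makes a one-point estimate too noisy. Here the noise is proportional to the observed violation, so the decrease produced by the penalty absorbs it.

The level is selected by a restart scheme. Within an epoch of level $k$, put
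$$\nu_j=(16/3)^{k-j},\qquad \rho_j=K\varepsilon_j(5/2)^{k-j},\qquad \Theta_j=K\varepsilon_j\ell_j\nu_j\qquad(0\le j\le k).$$
Let $\alpha_k=1$, and let $\alpha_j=q\nu_j\ell_j/\ell_k$ for $j<k$. Then
$$q\nu_j\le\alpha_j\ell_k/\ell_j\le\nu_j\quad(j\le k),\qquad \alpha_j\le q\,3^{j-k}\quad(j<k).\tag{2}$$

> **Algorithm 2: Penalized gradient play with restarts**
>
> Start with an epoch of level $0$ and center $0$. An epoch of level $k$ and center $c\in X$ proceeds as follows.
>
> 1. For each $j\le k$, split the next $\ell_k$ rounds into consecutive *$j$-blocks* of length $\ell_j$. When a $j$-block begins, it becomes *active* independently with probability $\alpha_j$. An active block has its own iterate, initially $c$, and its own *score*, initially $0$.
> 2. Each round is *owned* by the active block of lowest level that contains it. If the owner has level $j$ and iterate $z$, add $\|z-c\|$ to its score and update $z$ by Algorithm 1 at level $j$.
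> 3. After each round, raise an *alarm* if
>    - (a) the score of some $j$-block exceeds $\ell_j\rho_j$; or
>    - (b) for some $j$, the total score of the $j$-blocks of this epoch exceeds $\Theta_j$; or
>    - (c) the sum of $v_t(x_t)$ over this epoch exceeds $AK^28^k$.
> 4. After an alarm, start an epoch of level $0$ and center $0$. After $\ell_k$ rounds without alarm, start an epoch of level $k+1$ centered at the last iterate of the $k$-block.

The analysis proceeds from a step to a block, then to an epoch, and finally to the whole horizon. Assumptions 1–3 are in force throughout.

**Lemma 3.** For fixed $z\in X$, Algorithm 1 satisfies $\|x_t-z\|\le D\varepsilon_j$, $\mathbf E\|x_t-z\|\le2Dp_j\varepsilon_j$, and
$$\mathbf E\|z^+-x_t^*\|^2\le\Big(1-\frac{aM}{\ell_j}\Big)\|z-x_t^*\|^2+\frac{aM}{\ell_j}\kappa^2\varepsilon_j^2-\frac{\eta_g}4\varepsilon_j^5\,v_t(z).\tag{3}$$

*Proof:* See Appendix A. ∎

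To analyze an epoch, condition on the history before it. Define its *continuation* as the process that ignores alarms and runs for all $\ell_k$ rounds. The continuation agrees with the actual epoch through the first alarm. A block is *reached* if no alarm occurs in the epoch before the block begins.

For a $j$-block $I$ with first round $s$, put
$$d_I=\|c-x_s^*\|,\qquad V_I=\sum_{t\in I}\|x_{t+1}^*-x_t^*\|,\qquad R_I=2d_I+2V_I+\kappa\varepsilon_j .$$
In the continuation, let $Y_I$ be the final score of $I$, and let $Z_I$ be the sum of $v_t(x_t)$ over the rounds it owns. Both are zero if $I$ is inactive. Call $I$ *clear* if $d_I\ge10(\kappa\varepsilon_j+2V_I)$.

**Lemma 4.** Conditionally on the $j$-block $I$ being active, the following hold in the continuation.

1. $\mathbf EY_I^2\le\ell_j^2R_I^2$ and $\mathbf EZ_I\le A\,32^jR_I^2$.
2. If $I$ is clear, then $\mathbf P(Y_I\ge\ell_jd_I/8)\ge1/2$.
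3. The last iterate $z$ of $I$ satisfies $\mathbf E\|z-x_{s+\ell_j}^*\|\le2qd_I+\kappa\varepsilon_j+2V_I$.

*Proof:* See Appendix B. ∎

**Lemma 5.** Consider an epoch of level $k$, and let $d,V$ be the values of $d_I,V_I$ for its $k$-block. With sums over the actual rounds of the epoch,
$$\mathbf P(\text{alarm})\le\frac4K\big(\kappa+2^{k+1}(d+V)\big),\tag{4}$$
$$\mathbf E\sum_t\|x_t-c\|\le7K\varepsilon_k\ell_k.\tag{5}$$
Moreover, for every integer $h$ with $1\le h\le k$,
$$\mathbf E\sum_t\|c-x_t^*\|\le\mathcal O(\varepsilon_h\ell_k)+42\sum_{j\le h}\ell_j\,\mathbf E\sum_{\text{reached }j\text{-blocks }I}V_I.\tag{6}$$

*Proof:* See Appendix C. ∎

Now fix $T$ and replace all later games by the game of round $T$. This does not affect the first $T$ rounds. Only epochs that start by round $T$ are counted. Let $S_k$ be the expected number of such epochs of level $k$, and let $U_k$ be the expected sum of $2^kd$ over them.

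**Lemma 6.** For every $j$, the sum of $V_I$ over the reached $j$-blocks of all epochs is at most $M\Phi_T$. For every integer $h\ge1$,
$$\sum_{k\ge h}\ell_kS_k\le64T,\qquad \sum_{k\ge0}8^kS_k+\sum_{k<h}8^kU_k=\mathcal O(Q_h),$$
where $Q_h:=8^hT/\ell_h+8^h+16^h\Phi_T$.

*Proof:* See Appendix D. ∎

These lemmas give the main result.

**Theorem 1.** Under Assumptions 1–3, for every $\beta\in[0,3/2]$, Algorithm 2 satisfies, for all $T\ge1$ and $i\in[N]$,
$$\mathbf E\,\overline{Reg}_i(T)\le L_f\,\mathbf E\,Err(T)=\mathcal O\Big(T^{\frac{3+\beta}{4+\beta}}+T^{\frac{4+\beta}{5+\beta}}\Phi_T^{\frac1{5+\beta}}\Big),\tag{7}$$
$$\mathbf E\,\overline R_g(T)=\mathcal O\Big(T^{\frac3{4+\beta}}+T^{\frac4{5+\beta}}\Phi_T^{\frac{1+\beta}{5+\beta}}\Big).\tag{8}$$
Equivalently, the bounds are $\mathcal O(T\epsilon_T)$ and $\mathcal O(T\epsilon_T^{1+\beta})$, where $\epsilon_T=T^{-1/(4+\beta)}+(\Phi_T/T)^{1/(5+\beta)}$.

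*Proof:* Fix $h\ge1$. By test (c), the violation in an epoch of level $k$ is at most $AK^28^k+L_gD$. Hence Lemma 6 gives $\mathbf E\overline R_g(T)=\mathcal O(Q_h)$.

For the tracking error, use $\|x_t-x_t^*\|\le\|x_t-c\|+\|c-x_t^*\|$ within each epoch. For $k<h$, apply (5), the bound $\|c-x_t^*\|\le d+V$, and $\varepsilon_k\ell_k\le M8^k/p_h$. By Lemma 6, these epochs contribute at most
$$\sum_{k<h}\big(\varepsilon_k\ell_k(7KS_k+U_k)+\ell_kM\Phi_T\big)=\mathcal O(Q_h/p_h).$$
By (5), (6) and Lemma 6, the epochs with $k\ge h$ contribute $\mathcal O(\varepsilon_hT+\ell_h\Phi_T)$, which is also $\mathcal O(Q_h/p_h)$.

If $\epsilon_T>1/2$, the theorem is trivial. Otherwise choose $h\ge1$ with $\epsilon_T\le2^{-h}<2\epsilon_T$. Then $1/p_h\le\epsilon_T^{-\beta}$ and
$$Q_h\le2T(2\epsilon_T)^{1+\beta}+\epsilon_T^{-3}+\Phi_T\epsilon_T^{-4}=\mathcal O(T\epsilon_T^{1+\beta}).$$
Together with (1), this proves both bounds. ∎

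Taking $\beta=0$ and using (1) gives a bound for the original metrics.

**Corollary 1.** For $\beta=0$, both $\mathbf E\,Reg_i(T)$ and $\mathbf E\,R_g(T)$ are at most $\mathcal O(T^{3/4}+T^{4/5}\Phi_T^{1/5})$. In particular, they are sublinear whenever $\Phi_T=o(T)$.

**Remark 1.** For every choice of its parameters, each bound in [1, Theorem 1] is at least of order $T^{13/14}(1+\Phi_T)^{1/14}$. To see this, average its three exponents with weights $2/7,4/7,1/7$, including the path term in the third. Thus every $\beta\in[0,3/2]$ improves both bounds.

This comparison is with the theorem as stated. In [1, Appendix B], the optimality condition of $x_t^*$ is applied with $\gamma_t\lambda_t^*$ in place of $\lambda_t^*$, where $\gamma_t\to0$ is a stepsize. We could not justify that step for nonvanishing multipliers, and nothing here relies on it.

**Remark 2.** Algorithm 2 uses valid values of $\mu,L,D,B_f,L_g,\Lambda$, which the stepsizes in [1] do not need. This knowledge can be dropped at the cost of an arbitrarily slowly growing factor. Restart at the times $2^s$, using a guess $w_s$ for each of $1/\mu,L,D,B_f,L_g,\Lambda$, where $w_s\uparrow\infty$ slowly enough. Only finitely many phases use invalid guesses, and the bounds for the other phases sum geometrically.

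## IV. Distributed Bandit Feedback with Delays

Now allow only one exchange between neighbors per round. Suppose also that each player receives its values for round $t$ by the end of round $t+\tau$, where $\tau\ge0$ is known. The actual delays may depend on the player and the round. The case $\tau=0$ is the setting of [1, Theorem 1].

Fix a rooted spanning tree of the communication graph, of depth $d_{\mathcal G}<N$, and put $H=\tau+2d_{\mathcal G}+1$.

> **Algorithm 3: Network implementation with delays**
>
> Run $H$ independent copies of Algorithm 2, one on each residue class of rounds modulo $H$. Process round $t$ as follows.
>
> 1. At the end of round $t+\tau+d_{\mathcal G}-e$, each player at depth $e\ge1$ sends its parent the sum over its subtree of $\big(g_{i,t}(x_{i,t}),\,b_i,\,\|z_i-c_i\|^2\big)$.
> 2. The root updates the scores, performs the tests and draws the coins for the next round of this copy.
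> 3. The root sends three numbers down the tree: $\mathbf 1_{\{b=0\}}v_t(x_t)$, the alarm flag and the level of the next owner. Each player then performs its update.

Each edge carries $m+2$ numbers upward and three downward per round. No cost value is transmitted.

**Theorem 2.** Under Assumptions 1–3, Algorithm 3 satisfies
$$\mathbf E\,\overline{Reg}_i(T)=\mathcal O(T\epsilon_{T,H}),\qquad \mathbf E\,\overline R_g(T)=\mathcal O(T\epsilon_{T,H}^{1+\beta}),$$
where $\epsilon_{T,H}=(H/T)^{1/(4+\beta)}+(H\Phi_T/T)^{1/(5+\beta)}$. In particular, (7) and (8) hold when $\tau=0$.

*Proof:* All messages about round $t$ arrive before round $t+H$, so each copy runs Algorithm 2 exactly. The claim is trivial if $T<H$. Otherwise each copy plays at most $2T/H$ rounds. By the triangle inequality, its equilibria have path variation at most $\Phi_T$. Sum (7) and (8) over the $H$ copies. ∎

**Remark 3.** For $\beta=0$, both bounds are $\mathcal O(H^{1/4}T^{3/4}+T^{4/5}(H\Phi_T)^{1/5})$. The corresponding bounds in [1] have order $\sqrt{\tau+1}\,T^{13/14}(1+\sqrt{\Phi_{T+\tau}})$ and require one constant delay shared by all players.

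## V. Lower Bounds

Let $\mathcal C(T,\Phi)$ be the class of two-player online games with $X_1=X_2=[-1,1]$, one linear coupled constraint satisfying Slater's condition, and $\Phi_T\le\Phi$. The games must satisfy Assumptions 1–3 with $\mu=1/2$, $L=L_g=2$, $B_f=L_f=5$ and $\Lambda=3$. The algorithms below may be randomized and centralized, and may know $T$ and $\Phi$.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $0\le\Phi\le T$ and $0<\epsilon\le1/400$. Suppose that an algorithm has $\mathbf E\,\overline{Reg}_1(T)\le\epsilon T$ on every game in $\mathcal C(T,\Phi)$. Then
$$\epsilon T\ge c_0\big(T^{3/4}+T^{4/5}\Phi^{1/5}\big),$$
and on some game in $\mathcal C(T,\Phi)$,
$$\mathbf E\,\overline R_g(T)\ge c_0\big(\epsilon^{-3}+\Phi\epsilon^{-4}\big).$$

*Proof:* See Appendix E. ∎

In the games used for the proof, actions that are feasible in every round reveal nothing about the equilibrium. All information must therefore be paid for with violation.

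**Corollary 2.** The regret (7) with $\beta=0$ is minimax optimal. For each $\beta\in[0,3/2]$, as $T\to\infty$ with $\Phi=o(T)$, every algorithm with regrets of the order (7) on $\mathcal C(T,\Phi)$ has worst-case violation at least of the order (8). Here $\Phi$ replaces $\Phi_T$ in both bounds.

*Proof:* The first claim follows from the first inequality of Theorem 3. For the second, take $\epsilon$ to be a constant multiple of $\epsilon_T$. One of the two terms of $\epsilon_T$ is at least $\epsilon_T/2$, so $\epsilon_T^{-3}+\Phi\epsilon_T^{-4}\ge2^{-7}T\epsilon_T^{1+\beta}$. ∎

The signed metrics need a separate argument, because errors in different rounds can cancel.

**Theorem 4.** There are absolute constants $c_1>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $0\le\Phi\le T$. For every algorithm, some game in $\mathcal C(T,\Phi)$ with the fixed constraint $x_1+x_2\le0$ satisfies
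$$\max\{\mathbf E\,Reg_1(T),\ \mathbf E\,Reg_2(T),\ \mathbf E\,R_g(T)\}\ge c_1\frac{T^{3/4}+T^{4/5}\Phi^{1/5}}{\log T}.$$

*Proof:* See Appendix F. ∎

## VI. Conclusion

For strongly monotone online games with time-varying coupled constraints and one-point feedback, the minimax regret without cancellation is of order $T^{3/4}+T^{4/5}\Phi_T^{1/5}$. Over the range corresponding to $0\le\beta\le3/2$, the least violation compatible with regret $\epsilon T$ is of order $\epsilon^{-3}+\Phi_T\epsilon^{-4}$. Both are attained by a distributed algorithm that does not know $T$ or $\Phi_T$.

The trade-off for $\beta>3/2$ is not settled here. For the signed metrics, only the common rate at $\beta=0$ is shown to be optimal, and only up to $\log T$. The constants are large, and no optimality is claimed in the dimension, the network or the delay.

## Appendix

### A. Proof of Lemma 3

Drop the indices $j,t$, and write $d=\|z-x^*\|$. Since $\varepsilon^{3/2}\le p\le1$,
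$$\delta\le p\varepsilon,\qquad \delta^2\ge\max\{p\varepsilon^4,\varepsilon^5\},\qquad \delta^3=p\varepsilon^6.\tag{9}$$
Since $ru\in X$, we have $\|x-z\|\le D\max_is_i$. Also $\mathbf P(b\ne0)\le p/2$. These facts give the first two claims.

*Cost term.* Apply Lemma 2 to $u_i$, conditioning on all other draws. The cost term of $\Delta_i$ has mean $\eta_fp\varepsilon^4\bar F_i$, where $\bar F_i=\mathbf E[\nabla_if_i(x)\mid b_i=1]$. By Assumption 2, $\|\bar F-F(z)\|\le\sqrt NLD\varepsilon$. Lemma 1 and Young's inequality yield
$$\langle\bar F,z-x^*\rangle\ge\frac\mu2d^2-\Lambda v(z)-\frac{NL^2D^2}{2\mu}\varepsilon^2.$$

*Penalty term.* On $\{b=0\}$, the action is $y=(1-\delta)z+\delta ru$. By Lemma 2, the penalty term of $\Delta$ has mean $\eta_g\delta^2\,\mathbf P(b=0)\,\mathbf E\nabla v(y)$. By convexity, almost surely
$$\langle\nabla v(y),z-x^*\rangle\ge v(y)-L_gD\delta\ge v(z)-2L_gD\delta.$$
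Since $1/2\le\mathbf P(b=0)\le1$, this term contributes at least $\eta_g\delta^2(v(z)/2-2L_gD\delta)$ to $\langle\mathbf E\Delta,z-x^*\rangle$.

*Second moment.* The two terms of $\Delta_i$ are never both nonzero. Hence
$$\mathbf E\|\Delta\|^2\le2NB_f^2W\eta_f^2p\varepsilon^6+\eta_g^2\delta^2W\big(v(z)+L_gD\delta\big)^2.$$
Since $v(z)+L_gD\delta\le2L_gD$, the last term is at most $\frac12\eta_g\delta^2(v(z)+L_gD\delta)$.

Projection is nonexpansive, so $\mathbf E\|z^+-x^*\|^2\le d^2-2\langle\mathbf E\Delta,z-x^*\rangle+\mathbf E\|\Delta\|^2$. Substituting the three estimates and using $\delta^3=p\varepsilon^6$ gives
$$\mathbf E\|z^+-x^*\|^2\le(1-ap\varepsilon^4)d^2+a\kappa^2p\varepsilon^6-\Big(\frac{\eta_g\delta^2}2-2\eta_f\Lambda p\varepsilon^4\Big)v(z).$$
By (9) and $\eta_f\le\eta_g/(8\Lambda)$, the last bracket is at least $\eta_g\varepsilon^5/4$. Finally, $p\varepsilon^4=M/\ell_j$. ∎

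### B. Proof of Lemma 4

Condition first on all activation coins. Let $t_1<t_2<\cdots$ be the rounds owned by $I$, and put $t_0=s$. Let $z^{(l)}$ be the iterate after $l$ steps. Write
$$\theta=aM/\ell_j,\qquad e_l=\|z^{(l)}-x_{t_l}^*\|_{L^2},\qquad w_l=\|x_{t_l}^*-x_{t_{l-1}}^*\|.$$
Then $e_0=d_I$ and $\sum_lw_l\le V_I$. By (3),
$$e_l^2+\frac{\eta_g}4\varepsilon_j^5\,\mathbf Ev_{t_l}(z^{(l-1)})\le(1-\theta)(e_{l-1}+w_l)^2+\theta\kappa^2\varepsilon_j^2.\tag{10}$$
For $x,y\ge0$, one has $(1-\theta)(x+y)^2+\theta x^2\le(x+\sqrt{1-\theta}\,y)^2$. Taking $x=\kappa\varepsilon_j$, induction gives
$$e_l\le\kappa\varepsilon_j+(1-\theta)^{l/2}d_I+w_1+\dots+w_l.$$
Consequently, for $s\le t\le s+\ell_j$,
$$\|z^{(l)}-x_t^*\|_{L^2}\le(1-\theta)^{l/2}d_I+\kappa\varepsilon_j+2V_I.\tag{11}$$

*Part 1.* By (11), $\|z^{(l)}-c\|_{L^2}\le R_I$. Minkowski's inequality gives the bound on $Y_I$.

Also $e_{l-1}+w_l\le R_I$, so $(e_{l-1}+w_l)^2\le e_{l-1}^2+2R_Iw_l$. Summing (10) gives
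$$\frac{\eta_g}4\varepsilon_j^5\sum_l\mathbf Ev_{t_l}(z^{(l-1)})\le d_I^2+2R_IV_I+aM\kappa^2\varepsilon_j^2\le2MR_I^2.$$
By Lemma 3, passing from iterates to actions adds at most $2L_gDp_j\varepsilon_j\ell_j=2ML_gD8^j$ to the expected violation. Since $R_I\ge D\varepsilon_j$, the bound on $Z_I$ follows.

*Parts 2 and 3.* By (2), the expected fraction of $I$ covered by active blocks of lower level is at most $q/2$. Thus $I$ owns at least $\ell_j/2$ rounds with probability at least $1-q$. For $l\ge\ell_j/4$,
$$(1-\theta)^{l/2}\le e^{-aM/8}\le q.$$
Part 3 now follows by averaging (11) over the coins.

Suppose that $I$ is clear, and fix coins for which it owns at least $\ell_j/2$ rounds. The iterates with $\ell_j/4\le l<\ell_j/2$ all enter its score. By (11), each has expected distance at most $0.11d_I$ from $x_s^*$. By Markov's inequality, their average distance from $x_s^*$ is at most $d_I/2$ with probability at least $0.78$. On that event, $Y_I\ge(\ell_j/4)(d_I/2)$. Since $0.99\cdot0.78>1/2$, Part 2 follows. ∎

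### C. Proof of Lemma 5

The variable $Y_I$ depends only on the coins of $I$ and its sub-blocks, and on the players' draws during $I$. Hence, for fixed $j$, the scores of the $j$-blocks are independent. Also, $Y_I$ is independent of the event that $I$ is reached.

*Proof of (4).* Put $\zeta=(\kappa+2^{k+1}(d+V))/K$. We may assume $\zeta\le1/4$. Every $j$-block satisfies $d_I+V_I\le d+V$, so $R_I\le K\varepsilon_j\zeta$. Let $y_I=Y_I/(K\varepsilon_j\ell_j)$. By (2) and Lemma 4, summing over the $j$-blocks,
$$\sum_I\mathbf Ey_I\le\nu_j\zeta,\qquad\sum_I\mathbf Ey_I^2\le\nu_j\zeta^2,\qquad\sum_I\mathbf EZ_I\le AK^28^j\nu_j\zeta^2.$$

By Markov's inequality, test (a) fires at level $j$ with probability at most $(64/75)^{k-j}\zeta^2$. By Chebyshev's inequality, test (b) fires at level $j$ with probability at most $4\zeta^2/\nu_j$. By Markov's inequality, test (c) fires with probability at most $\sum_j(2/3)^{k-j}\zeta^2\le3\zeta^2$. The total is at most
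$$\Big(\frac{75}{11}+\frac{64}{13}+3\Big)\zeta^2\le16\zeta^2\le4\zeta.$$

*Proof of (5).* By test (b), the scores of the actual epoch sum to at most
$$D+\sum_j\Theta_j\le D+3K\varepsilon_k\ell_k.$$
By Lemma 3 and (2), the expected total distance between actions and iterates is at most $\sum_jD\varepsilon_j\alpha_j\ell_k\le3D\varepsilon_k\ell_k$. Now use $D\le K$ and $\varepsilon_k\ell_k\ge1$.

*Proof of (6).* Write $d_t=\|c-x_t^*\|$. Assign an actual round to class $h$ if $d_t\le50\rho_h$. Assign it to class $j<h$ if $10\rho_j<d_t\le50\rho_j$. These classes cover all rounds, because $\rho_j=5\rho_{j+1}$ and $\rho_0\ge D$. For a round of class $j$, let $I$ be the $j$-block containing it. This block is reached. There are three cases.

(i) *$I$ is not clear.* Then $d_t\le d_I+V_I\le10\kappa\varepsilon_j+21V_I$. If $j<h$, then also $d_t>20\kappa\varepsilon_j$, so $d_t\le42V_I$. These rounds contribute at most $10\kappa\varepsilon_h\ell_k$ plus the last term of (6).

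(ii) *$I$ is clear and $j<h$.* Then $d_t\le1.05d_I$, so $d_I>8\rho_j$. By Lemma 4, a clear block with $d_I>8\rho_j$ has $Y_I>\ell_j\rho_j$ with probability at least $\alpha_j/2$, independently of being reached. By test (a), at most one reached $j$-block has such a score. The expected number of reached clear $j$-blocks with $d_I>8\rho_j$ is therefore at most $2/\alpha_j$. The expected contribution of class $j$ is at most
$$\frac2{\alpha_j}\,50\rho_j\ell_j=10^4K\varepsilon_k\ell_k(15/16)^{k-j}.$$
The sum over $j$ is $\mathcal O(\varepsilon_k\ell_k)$, and $\varepsilon_k\le\varepsilon_h$.

(iii) *$I$ is clear and $j=h$.* Since $\ell_h\rho_h\le\Theta_h$, the rounds of class $h$ in $I$ contribute at most
$$\ell_h\min\{1.05d_I,50\rho_h\}\le50\min\{\ell_hd_I/8,\Theta_h\}\le\frac{100}{\alpha_h}\,\mathbf E\min\{Y_I,\Theta_h\}.$$
All reached $h$-blocks except the last are completed without alarm. So test (b) gives $\sum_{I\text{ reached}}\min\{Y_I,\Theta_h\}\le2\Theta_h$. By independence and (2), the expected contribution is at most $200\Theta_h/\alpha_h\le2\cdot10^4K\varepsilon_h\ell_k$. ∎

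### D. Proof of Lemma 6

Let $j\ge1$, and consider two successive reached $j$-blocks. Either the first is completed without alarm, or a complete epoch of level $j-1$ lies between their first rounds. In both cases they begin at least $\ell_j/64$ rounds apart. So each round lies in at most $64\le M$ reached $j$-blocks. For $j=0$, the bound $M$ holds because $\ell_0=M$. This proves the first claim.

Every epoch of level $k\ge1$ immediately follows a complete epoch of length $\ell_{k-1}\ge\ell_k/64$. These predecessors are disjoint and lie in $[1,T]$. Hence $\sum_{k\ge h}\ell_kS_k\le64T$. Since $8^k/\ell_k$ decreases,
$$\sum_{k\ge h}8^kS_k\le64\cdot8^hT/\ell_h.\tag{12}$$

We have $U_0\le\kappa S_0$. Part 3 of Lemma 4 and the first claim give
$$U_{k+1}\le4qU_k+2\kappa S_k+2^{k+2}M\Phi_T.$$
A counted epoch either ends in an alarm, is followed by a counted epoch of the next level, or is the last one. So (4) gives
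$$S_k\le S_{k+1}+1+\frac4K\big(\kappa S_k+2U_k+2^{k+1}M\Phi_T\big).$$

Let $S=\sum_{k<h}8^kS_k$ and $U=\sum_{k<h}8^kU_k$, both of which are finite. The first recursion yields $U\le0.32U+17\kappa S+16^hM\Phi_T$, and therefore
$$U\le25\kappa S+2\cdot16^hM\Phi_T.$$
The second then yields
$$S\le\frac S8+8^h(S_h+1)+\frac4K\big(51\kappa S+5\cdot16^hM\Phi_T\big).$$
Since $K=1000\kappa$, the coefficient of $S$ on the right is below $1/2$. Together with (12), this proves the lemma. ∎

### E. Proof of Theorem 3

The symbols in this appendix and the next are local. For $0<\rho\le1/2$, let $\phi$ be the odd $C^1$ function whose derivative is $1$ on $[0,\rho]$, decreases linearly to $0$ on $[\rho,2\rho]$, and vanishes afterwards. Then $|\phi(x)|\le\min\{|x|,3\rho/2\}$, and $\phi'$ is $1/\rho$-Lipschitz.

*Construction.* Put
$$\rho=200\epsilon,\qquad B=\min\{T,1+\lfloor\Phi/\rho\rfloor\},\qquad w=\lfloor T/B\rfloor.$$
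Split the first $Bw\ge T/2$ rounds into $B$ intervals of length $w$. On each interval, draw an independent $\theta$ such that $4\theta/\rho$ has density $\psi$. Keep the last value for the remaining rounds. Draw independent uniform signs $s_t$ and independent noises $\xi_{i,t}$ with density $\psi$. Define
$$f_{1,t}(x)=\tfrac12x_1^2-3s_tx_1-\theta\phi(x_1-x_2)+\xi_{1,t},$$
$$f_{2,t}(x)=\tfrac12x_2^2+3s_tx_2+\theta\phi(x_1-x_2)+\xi_{2,t},$$
and $g_{1,t}=s_tx_1$, $g_{2,t}=-s_tx_2$.

Then $F_t(x)=x-3s_t(1,-1)-\theta\phi'(x_1-x_2)(1,1)$. The last term is $1/2$-Lipschitz, so $F_t$ is $1/2$-strongly monotone. The variational GNE is $(\theta,\theta)$, with multiplier $3$. Its path variation is at most $(B-1)\rho\le\Phi$. Every realization therefore belongs to $\mathcal C(T,\Phi)$.

The derivative $\partial_1f_{1,t}$ has constant sign and modulus at least $1$, and $s_t$ is independent of $x_t$. Hence
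$$\overline{Reg}_1(T)\ge\sum_t|x_{1,t}-\theta_t|,\qquad \mathbf E\overline R_g(T)=\frac12\sum_t\mathbf E|x_{1,t}-x_{2,t}|.\tag{13}$$
Here $\theta_t$ is the parameter in round $t$, and expectations include the random game.

*Information in one interval.* For an interval $I$, put $Q_I=\sum_{t\in I}\mathbf E\phi(x_{1,t}-x_{2,t})^2$. Condition on the algorithm's randomness, all signs and the earlier intervals. Let $P(\theta,y)$ be the joint density of $\theta$ and the cost observations $y$ in $I$. It is a product of rescaled or shifted copies of $\psi$, so it is $C^1$ and compactly supported in $\theta$.

Let $\Sigma=\partial_\theta\log P$. Integration by parts gives $\mathbf E[(\hat\theta-\theta)\Sigma]=1$ for every bounded function $\hat\theta(y)$. Moreover, $\Sigma$ is the sum of the martingale differences
$$-\frac4\rho\,\omega(4\theta/\rho)\qquad\text{and}\qquad\phi(x_{1,t}-x_{2,t})\big(\omega(\xi_{2,t})-\omega(\xi_{1,t})\big),\quad t\in I.$$
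Removing the conditioning, $\mathbf E\Sigma^2=16\pi^2/\rho^2+2\pi^2Q_I$.

For $t\in I$, take $\hat\theta$ to be $x_{1,t}$ clipped to $[-\rho/4,\rho/4]$. By the Cauchy–Schwarz inequality,
$$\mathbf E|x_{1,t}-\theta|\ge\frac2\rho\,\mathbf E(\hat\theta-\theta)^2\ge\frac{\rho}{\pi^2(8+\rho^2Q_I)}.$$

*Conclusion.* Put $Q=\sum_IQ_I$. By (13) and Jensen's inequality,
$$\epsilon T\ge\frac T2\cdot\frac\rho{\pi^2(8+\rho^2Q/B)}.$$
Since $\rho=200\epsilon$ and $100/\pi^2>10$, this forces $\rho^2Q\ge2B$.

On the one hand, $Q\le9\rho^2T/4$, so $B\le9\rho^4T/8<T$. Thus $B=1+\lfloor\Phi/\rho\rfloor$, and
$$\max\{1,\Phi/\rho\}\le B\le9\rho^4T/8.$$
This proves the first claim.

On the other hand, $\phi(x)^2\le3\rho|x|/2$ and (13) give $Q\le3\rho\,\mathbf E\overline R_g(T)$. Hence
$$\mathbf E\overline R_g(T)\ge\frac{2B}{3\rho^3}\ge\frac13\big(\rho^{-3}+\Phi\rho^{-4}\big).$$
Some realization of the game attains at least this average. ∎

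### F. Proof of Theorem 4

*Construction.* Let $w=\min\{T,\lceil(T/\Phi)^{4/5}\rceil\}$, with $w=T$ if $\Phi=0$. Put
$$\rho=\tfrac12w^{-1/4},\qquad k=\lceil6\log T\rceil,\qquad\varepsilon=\rho/(4k),$$
where the logarithm is natural. Take $\phi$ as in Appendix E. Split the horizon into intervals of length $w$, the last possibly shorter.

For each sign $b$, define a random game as follows. On each interval, independently draw $J\sim\mathrm{Binomial}(k,1/2)$, set $\sigma=b(-1)^J$, and let
$$\chi(x)=\frac{x^2}2-\varepsilon J\phi(x)-\frac{\sigma\varepsilon^2}{4\pi^2}\sin\frac{\pi x}\varepsilon .$$
Let
$$f_{1,t}=\chi(x_1)-3x_1+\xi_{1,t},\qquad f_{2,t}=\chi(-x_2)-3x_2+\xi_{2,t},\qquad g_{i,t}=x_i.$$
The $\xi_{i,t}$ are independent $\mathcal N(0,1/k)$ variables clipped to $[-1,1]$.

Almost everywhere, $1/2\le\chi''\le3/2$. Let $\gamma\in(1/15,1/2)$ solve $4\pi\gamma=\cos\pi\gamma$. Substitution shows that $\chi$ is minimized at
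$$\theta=\varepsilon(J+b\gamma),\qquad|\theta|\le\rho/2.$$
The variational GNE is $(\theta,-\theta)$, with multiplier $3$. Its path variation is zero if $w=T$, and otherwise at most $\sqrt2\rho T/w\le\Phi$. So all realizations belong to $\mathcal C(T,\Phi)$.

Since $\theta_t$ minimizes $\chi$,
$$Reg_1\ge3\sum_t(\theta_t-x_{1,t}),\quad Reg_2\ge-3\sum_t(\theta_t+x_{2,t}),\quad R_g\ge\sum_t(x_{1,t}+x_{2,t}).$$
Let $\mathbf E_\pm$ denote expectation for $b=\pm1$, and let $P_\pm$ be the corresponding laws of the action sequence. Then
$$\mathbf E_+Reg_1+3\mathbf E_+R_g+\mathbf E_-Reg_2\ge6\gamma\varepsilon T-3T\|P_+-P_-\|_1.\tag{14}$$

*The two laws are close.* First use unclipped noise, extending the algorithm arbitrarily to all real observations. Fix an interval, the history before it and the algorithm's randomness. After subtracting $x_{i,t}^2/2-3x_{i,t}$, each cost observation has the form
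$$y_{i,t}=a_{i,t}(J,\sigma)+\xi_{i,t}.$$
The function $a_{i,t}$ is determined by earlier observations. For fixed $\sigma$ it is affine in $J$, with slope of modulus at most $3\varepsilon\rho/2$.

Let $\mathbf E_0$ refer to independent $\mathcal N(0,1/k)$ observations. The likelihood ratio of the interval,
$$\mathcal L(z,\sigma)=\prod_{i,t}\exp\Big(k\,a_{i,t}(z,\sigma)\,y_{i,t}-\frac k2a_{i,t}(z,\sigma)^2\Big),$$
extends to an entire function of $z$. On $|z|=2k$, we have $|\mathrm{Im}\,a_{i,t}|\le\rho^2$. The modulus $|\mathcal L|$ equals the likelihood ratio for the real shifts $\mathrm{Re}\,a_{i,t}$, multiplied by $\exp\big(\frac k2\sum_{i,t}(\mathrm{Im}\,a_{i,t})^2\big)$. Hence, on this circle,
$$\mathbf E_0|\mathcal L(z,\sigma)|\le e^{kw\rho^4}=e^{k/16}.$$

The difference between the two mixture densities is
$$2^{-k}\sum_{J=0}^k(-1)^J\binom kJ\big(\mathcal L(J,1)-\mathcal L(J,-1)\big).$$
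By the residue theorem,
$$\sum_{J=0}^k(-1)^{k-J}\binom kJ\mathcal L(J,\sigma)=\frac{k!}{2\pi\mathrm i}\oint_{|z|=2k}\frac{\mathcal L(z,\sigma)\,dz}{z(z-1)\cdots(z-k)}.$$
The denominator has modulus at least $2k\cdot k^k$, and $k!\le k^k$. So the two conditional laws on this interval are at $L^1$ distance at most $2\cdot2^{-k}e^{k/16}\le2e^{-k/2}$. Replacing the conditional laws one interval at a time bounds the total distance by $2Te^{-k/2}$.

Clipping changes some noise variable with probability at most $4Te^{-k/2}$. Therefore
$$\|P_+-P_-\|_1\le18Te^{-k/2}\le18/T^2.$$

By (14), one of the three expectations is at least $(6\gamma\varepsilon T-54/T)/5$. For large $T$, this is at least a constant times $(T^{3/4}+T^{4/5}\Phi^{1/5})/\log T$. Some realization of the corresponding random game attains this bound. ∎
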